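# Local Samples Pay for Heterogeneity: Minimax-Optimal Federated Newton Learning in a Constant Number of Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Newton-type federated methods replace the global Hessian by local ones, and their guarantees require these matrices to be close. We show that closeness is unnecessary. Suppose the global input distribution has density at most $B$ with respect to that of one client, which holds $n$ samples. This client can reweight its own samples until its Hessian matches the global one, with no model for the density ratio. For ridge regression with $N$ samples, $M$ features and statistically optimal regularization $\lambda$, the resulting method attains the minimax rate in $O(\varepsilon^{-3})$ rounds of $MN^{\varepsilon}$ numbers whenever $n\ge N^{\varepsilon}B/\lambda$. The round count does not depend on the covariate shift, the concept shift or the condition number. For every $n$, $\tilde O(1+\sqrt{B/(n\lambda)})$ rounds of $\tilde O(M)$ bits suffice. A lower bound for arbitrary protocols matches this over a polynomial range, so the threshold $n\approx B/\lambda$ is sharp.

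## 1 Introduction

Second-order information lets a federated method converge in few rounds while sending only vectors. The difficulty is that a client sees only its own curvature, which under heterogeneous data can be far from the global curvature.

The paper *Statistical Optimality of Newton-type Federated Learning with Heterogeneous Data*, cited below as [FN], studies this problem for kernel ridge regression (KRR). Its method, FedNewton, averages local Newton directions. It reaches the minimax rate in logarithmically many rounds if the differences $\Delta_j$ between local and global covariances are of order $\lambda$ or smaller. Since $\lambda\to0$, this excludes every fixed nonzero $\Delta_j$. Remark 7 of [FN] nevertheless suggests that enough local examples should overcome fixed heterogeneity. For FedNewton this is false (Proposition 1), and general lower bounds are also discouraging (Arjevani & Shamir, 2015). The underlying question remains: *can local samples compensate for heterogeneity, and at what exchange rate?*

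We answer this question. Our contributions are as follows.

**1) Algorithm.** We introduce a calibrated Newton method, `CalNewton`. One client learns weights for its own samples from products of the global Hessian with thin random blocks. A constant number of rounds yields a spectral approximation with polynomially small error. The method needs no knowledge of the shift.

**2) Statistical guarantees and limits.** The method attains the minimax rate in a constant number of rounds, even under density ratios that grow polynomially with $N$. We also prove a matching lower bound. Together, the bounds say that a density ratio $B$ acts on communication by replacing $n$ with $n/B$.

## 2 Problem Setup

Client $j\in[m]$ holds a set $\mathcal D_j$ of independent samples from $\rho_j$. Put $N=\sum_j|\mathcal D_j|$, $p_j=|\mathcal D_j|/N$ and $\rho=\sum_jp_j\rho_j$. The input marginals are $\rho_{j,X}$ and $\rho_X$. The target is $f^*(x)=\mathbb E_\rho[y\mid x]$, and $\|\cdot\|_2$ is the norm of $L^2(\rho_X)$. No further condition is placed on the local regression functions.

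As in the algorithm of [FN], predictors are $f_w=\langle w,\phi(\cdot)\rangle$ for a shared feature map $\phi:\mathcal X\to\mathbb R^M$. We assume $\|\phi\|\le1$, $|y|\le1$ and $M\le N$. Let $C,C_j,C_{\mathcal D},C_{\mathcal D_j}$ be the means of $\phi\phi^\top$ under $\rho,\rho_j,\mathcal D,\mathcal D_j$, where $\mathcal D$ is the pooled sample. The global Hessian, global gradient and centralized estimator are

$$H=C_{\mathcal D}+\lambda I,\qquad g(w)=Hw-\frac1N\sum_{i}y_i\phi(x_i),\qquad g(w_{\mathcal D,\lambda})=0 .$$

In a *round*, every client sends a message that may depend on its data, on random coins and on all earlier rounds. Message lengths are determined by the earlier rounds. The output is a vector $\hat w\in\mathbb R^M$ computed from the messages and coins.

FedNewton iterates $w\leftarrow w-\sum_jp_j(C_{\mathcal D_j}+\lambda I)^{-1}g(w)$. Its behavior with unlimited local data can be described exactly.

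**Proposition 1** (Limit of uncalibrated Hessians). *Let $u_j=d\rho_{j,X}/d\rho_X$ and $\chi=\operatorname{ess\,sup}\sum_jp_j/u_j-1$. The supremum, over feature maps and $\lambda>0$, of the spectral radius of*

$$I-\sum_jp_j(C_j+\lambda I)^{-1}(C+\lambda I)$$

*equals $\chi$.*

For example, let two equal clients see two inputs with probabilities $(0.9,0.1)$ and $(0.1,0.9)$. Then $\chi=16/9$, so FedNewton can diverge even with infinite data.

## 3 Federated Learning with a Calibrated Newton Method

Call client 1 the *anchor*, and let $x_1,\dots,x_n$ be its inputs. Without communicating, it can form and factorize any matrix in the cone

$$\mathcal K=\Big\{\sum_{i=1}^n\omega_i\,\phi(x_i)\phi(x_i)^\top:\ \omega_i\ge0\Big\}.$$

The local Hessian uses the weights $\omega_i=1/n$. We search for better ones.

Fix $\delta\in(0,1/4)$ and put $\ell=\log(N/\delta)$. The method has two schedules.

- **Full steps:** $q$ is any even integer in $[4,\,2\log N+4]$, $\eta=1$ and $\beta=1/(q2^q\theta)$.
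- **Damped steps:** $q$ is the least even integer at least $\max\{4,\log N\}$, $\eta=1/(8q)$ and $\beta=1/q$.

In both, with $c_0$ a large absolute constant,

$$\theta=\max\{9,N^{1/q}\},\qquad \tau=\frac1{3\theta},\qquad k=\lceil c_0\,\theta^8\beta^{-2}\ell\rceil .$$

Thus $k=O(q^24^qN^{10/q}\ell)$ for full steps. For damped steps, $\theta=9$ and $k=O(\ell^3)$. We write $\|\cdot\|_q$ for the Schatten $q$-norm of a matrix.

---

**Algorithm 1** `CalNewton`, with input $\lambda\in[1/N,1]$

1. **Anchor:** Set $\hat C=0$ and $\mu=1$.
2. **Anchor:** Start level $\mu$. Set $G=\hat C+\mu I$, $X=0$ and $\mathcal K_G=\{G^{-1/2}YG^{-1/2}:Y\in\mathcal K,\ Y\preceq3G\}$.
3. Repeat at most $300q$ times:
   - **Anchor:** Draw a fresh $Z\in\mathbb R^{M\times k}$ with independent $N(0,1/k)$ entries.
   - **All clients:** With $E=G^{-1/2}C_{\mathcal D}G^{-1/2}-X$, compute $U=E^{q/2-1}Z$ and $V=EU$.
   - **Anchor:** If $\|V\|_F^2\le\tau^q/2$, *accept* the level and leave the loop. Otherwise compute
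   $$X'\in\arg\min_{Y\in\mathcal K_G}\Big\{\tfrac1q\|Y-X\|_q^q-\operatorname{tr}(U^\top YV)\Big\}\tag{1}$$
   and set $X\leftarrow X+\eta(X'-X)$.
4. **Anchor:** If the level was accepted, set $\hat C=G^{1/2}XG^{1/2}$. If also $\mu>\lambda$, set $\mu\leftarrow\max\{\lambda,\mu/\theta\}$ and return to step 2.
5. **All clients:** Start from $w^0=w^{-1}=0$ and output the last iterate $\hat w$.
   - If level $\lambda$ was accepted, take $2q$ Newton steps $w^{t+1}=w^t-(\hat C+\lambda I)^{-1}g(w^t)$.
   - Otherwise put $\kappa=3\mu/\lambda$ and $\varrho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$, and take $\lceil c_0\sqrt\kappa\log N\rceil$ heavy-ball steps
   $$w^{t+1}=w^t-\tfrac12(1+\varrho)^2G^{-1}g(w^t)+\varrho^2(w^t-w^{t-1}).$$

---

The idea behind (1) is that $UV^\top$ estimates $E^{q-1}$. If the estimate were exact, the unconstrained minimizer would be $X+E$, the whitened global covariance. A rank-$k$ matrix is generally a poor estimate of $E^{q-1}$. However, it needs to be accurate only on the $n$ generators of the cone, and this costs only a factor $\log n$ in $k$.

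**Communication and computation.** To multiply by $E$, the anchor broadcasts an $M\times k$ block. Each client multiplies it by $C_{\mathcal D_j}$, and the server returns the weighted sum. There are at most $q+1$ levels, so steps 1–4 take $O(q^3)$ rounds. Every transmitted number is rounded to $O(\ell)$ bits, and the proofs account for this. Problem (1) is a convex program in $n$ weights, which we assume is solved exactly. Only the anchor solves it.

## 4 Main Results

### 4.1 Notations and Assumptions

We use the capacity and source conditions of [FN], for the global distribution only.

**Assumption 1** (Capacity). *For some $\gamma\in(0,1]$, $\mathcal N(t):=\operatorname{tr}\,C(C+tI)^{-1}\le Q^2t^{-\gamma}$ for all $t\in(0,1]$.*

**Assumption 2** (Source). *For some $r\in(0,1]$, $f^*=L^rh$ with $\|h\|_2\le R$, where $L$ is the integral operator of the kernel $\langle\phi(x),\phi(x')\rangle$ on $L^2(\rho_X)$.*

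The optimal regularization is $\lambda=N^{-1/(2r+\gamma)}$, and the benchmark is the minimax rate $\lambda^r=N^{-r/(2r+\gamma)}$ (Caponnetto & De Vito, 2007). The restriction $r\le1$ is the usual saturation of ridge regression.

**Definition 1** (Calibrated heterogeneity).

$$\Delta^\star=\inf_{B\ge1}\ \inf_{u:\mathcal X\to[0,B]}\Big\{\frac Bn+\Big\|C-\int u\,\phi\phi^\top d\rho_{1,X}\Big\|\Big\}.$$

**Proposition 2.**

1. *Always, $\Delta^\star\le\|C-C_1\|+1/n$.*
2. *If $\rho_X\le B\rho_{1,X}$, then $\Delta^\star\le B/n$.*
3. *If $\rho_X\ll\rho_{1,X}$ and $\int(d\rho_X/d\rho_{1,X})^a\,d\rho_X\le v$ with $a>0$ and $v\ge1$, then $\Delta^\star\le2v^{1/(a+1)}n^{-a/(a+1)}$.*

So $\Delta^\star$ is essentially never larger than the heterogeneity measure of [FN], and it decreases as local data accumulate.

We measure the quality of a candidate covariance $Y$ by

$$\mathcal R_\mu(Y)=\big\|(C_{\mathcal D}+\mu I)^{-1/2}(Y-C_{\mathcal D})(C_{\mathcal D}+\mu I)^{-1/2}\big\|.$$

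### 4.2 Error Decomposition

As in [FN], we split the error into a federated and a centralized part:

$$\|f_{\hat w}-f^*\|_2\le\|\hat w-w_{\mathcal D,\lambda}\|+\|f_{w_{\mathcal D,\lambda}}-f^*\|_2.\tag{2}$$

The first part needs no statistical assumption.

**Theorem 1.** *Fix any data set and either schedule. With probability at least $1-\delta$ over the blocks $Z$:*

1. *Every accepted level $\mu$ produces $\hat C$ with $\mathcal R_\mu(\hat C)\le1/(2\theta)$.*
2. *Every level $\mu$ that is reached is accepted if some $C^\circ\in\mathcal K$ has $\mathcal R_\mu(C^\circ)\le\zeta:=\beta/(96\theta^2)$.*
3. *The output satisfies $\|\hat w-w_{\mathcal D,\lambda}\|\le1/N$.*

**Theorem 2.** *Under Assumptions 1 and 2, let $\lambda=N^{-1/(2r+\gamma)}$ satisfy $N\lambda\ge c_0\ell$. With probability at least $1-4\delta$,*

$$\|f_{\hat w}-f^*\|_2\lesssim(1+Q+R)\,N^{-\frac r{2r+\gamma}}\log\frac2\delta,\tag{3}$$

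*and the number of rounds is*

$$T\lesssim\begin{cases}q^3,&\text{if }k\Delta^\star\le\lambda,\\[2pt] q^3+\sqrt{k\Delta^\star/\lambda}\,\log N,&\text{otherwise.}\end{cases}$$

*Each client sends at most $Mk$ numbers per round.*

The condition $N\lambda\ge c_0\ell$ holds for large $N$ whenever $2r+\gamma>1$. Concept shift appears in neither bound.

### 4.3 Sufficient Local Samples

**Theorem 3** (Constant rounds). *Fix $\varepsilon\in(0,1)$ and $\delta$. Let Assumptions 1 and 2 hold with $2r+\gamma>1$, and let $N$ be large. If $\Delta^\star\le N^{-\varepsilon}\lambda$, then with probability at least $1-4\delta$, `CalNewton` attains (3) in $O(\varepsilon^{-3})$ rounds, with at most $MN^\varepsilon$ numbers per client and round. In particular, this holds whenever*

$$\rho_X\le B\rho_{1,X}\qquad\text{and}\qquad n\ge B\,N^{\frac1{2r+\gamma}+\varepsilon}.$$

The density ratio can be any measurable function. It need not be estimable, because the anchor matches only one matrix. The other clients can have arbitrarily few samples.

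**Remark 1** (Examples). Take $r=1/2$, $\gamma=1$ and a fixed number of equal clients. Theorem 3 then allows $B$ of order $N^{1/2-\varepsilon}$. By Proposition 2, it also covers every fixed density ratio with a finite moment of order $a>1$. This includes Gaussian mean shifts of any fixed size, the covariate shift used in the simulations of [FN].

### 4.4 Insufficient Local Samples

Below the threshold, no protocol with comparable message sizes can keep the number of rounds small.

**Theorem 4** (Lower bound). *For each $C_0\ge1$ there is $c>0$ with the following property. Let $r\in[1/2,1]$, $\gamma\in(0,1]$, $\lambda=N^{-1/(2r+\gamma)}$ and $B\ge2$, and let $m\ge2$ clients hold $n$ samples each. Put $d_T=\min\{M,(\lambda T^2)^{-\gamma}\}$. Consider any randomized protocol with $T\ge1$ rounds and at most $b$ bits in total, where*

$$T\le c\sqrt{\frac B{n\lambda}},\qquad M\le b\le\frac{c\,d_T^2}{T^2\log N}.\tag{4}$$

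*There is an instance with $\rho_X\le B\rho_{1,X}$, satisfying Assumptions 1 and 2 with $Q=R=1$, on which $\|f_{\hat w}-f^*\|_2>C_0\lambda^r$ with probability at least $1/2$. It has neither label noise nor concept shift.*

**Corollary 1** (The exchange rate). *In this setting, let $M=\lceil\lambda^{-\gamma}\rceil$ and $m\le M^{1/2}$, and allow $M^{5/4}$ bits per client and round. Let $T^\star$ be the least positive number of rounds that gives error at most $C_0\lambda^r$, with probability $3/4$, on every instance with $Q=R=1$ and $\rho_X\le B\rho_{1,X}$. For a large constant $C_0$ and large $N$,*

$$\min\Big\{\sqrt{\frac B{n\lambda}},\,M^{1/30}\Big\}\ \lesssim\ T^\star\ \lesssim\ \Big(1+\sqrt{\frac B{n\lambda}}\Big)\log^3N .$$

*The upper bound needs only $\tilde O(M)$ bits per client and round. For every fixed $\varepsilon>0$, $T^\star=O(1)$ if $n\ge N^{\varepsilon}B/\lambda$, and $T^\star=N^{\Omega(1)}$ if $n\le N^{-\varepsilon}B/\lambda$.*

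## 5 Compared with Related Work

Table 1: Communication used to reach the centralized rate.

| Method | Condition | Numbers per client and round | Rounds |
|---|---|---|---|
| Sending Hessians | none | $M^2$ | $1$ |
| Accelerated gradient | none | $M$ | $\tilde O(\lambda^{-1/2})$ |
| DiSCO, SPAG | $\lVert C_{\mathcal D_1}-C_{\mathcal D}\rVert\le\Delta$ | $M$ | $\tilde O(1+\sqrt{\Delta/\lambda})$ |
| FedNewton | $\Delta_j\lesssim\lambda$ and $\lvert\mathcal D_j\rvert\gtrsim1/\lambda$ for all $j$ | $M$ | $O(\log N)$ |
| Theorem 2, damped | none | $\tilde O(M)$ | $\tilde O(1+\sqrt{\Delta^\star/\lambda})$ |
| Theorem 3 | $\Delta^\star\le N^{-\varepsilon}\lambda$ | $MN^\varepsilon$ | $O(\varepsilon^{-3})$ |

**Compared with Newton-type methods.** GIANT (Wang et al., 2018), distributed KRR with communications (Lin et al., 2020), DiSCO (Zhang & Xiao, 2015), SPAG (Hendrikx et al., 2020) and FedNewton use unweighted local Hessians. Under a density ratio $B$, a local Hessian can have relative condition number of order $B$ even with infinite data. The usual accelerated guarantee is then $\sqrt B\log N$ rounds. FedNS (Li et al., 2024) avoids similarity by sending Hessian sketches, whose size must grow with the effective dimension.

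**Compared with reweighting methods.** Duan et al. (2022) tilt one site's sample by a density ratio given by a parametric model. Kernel mean matching (Huang et al., 2006) fits weights to moments, which here would have $M^2$ entries. The effective sample size $n/B$ appears in the statistical rates of Ma et al. (2023). Here it governs communication, while the statistical rate is that of all $N$ samples.

**Compared with preconditioner recovery.** The closest algorithmic work is the matrix-dictionary recovery of Jambulapati et al. (2023). It finds a constant-factor approximation in a known cone using polylogarithmically many sequential products and a homotopy. Combined with our Lemma 3, their approach offers another route to a polylogarithmic bound. The new algorithmic ingredient is step (1), whose analysis by uniform convexity gives constant depth and polynomially small error. Decreasing a ridge parameter in stages is standard (Kapralov et al., 2014).

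**Compared with lower bounds.** Arjevani & Shamir (2015) prove a $\sqrt{\Delta/\lambda}$ bound, and Lee et al. (2017) treat randomly partitioned data. Both multi-round bounds restrict the operations of the algorithm. Theorem 4 restricts only the number of bits and the linear form of the output. Its proof draws on the null-vector problem of Dagan et al. (2019), the round-by-round information argument of Simchowitz et al. (2018), and the moment method for $k$-plane transforms of Drury (1984).

## 6 Conclusion and Future Work

Local samples compensate for covariate shift once the local Hessian is calibrated. Above $n\approx B/\lambda$, a constant number of nearly linear-size messages gives the minimax rate. Below it, polynomially many rounds can be necessary.

The results concern the squared loss and finite feature maps. Their constants are large, and we have run no experiments. We leave open the best dependence on $\varepsilon$, faster solvers for (1), and constant-round guarantees for the cross-entropy loss.

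## A Proofs

### A.1 Preliminaries

We use four published inequalities.

**(F1)** (Tropp, 2012.) Let $S_i\succeq0$ be independent $M\times M$ matrices with $\|S_i\|\le a\le1/\ell$ and $\|\sum\mathbb ES_i\|\le2$. With probability at least $1-\delta/2$, $\|\sum(S_i-\mathbb ES_i)\|\lesssim\sqrt{a\ell}$.

**(F2)** (Pinelis, 1994.) Let $\xi_1,\dots,\xi_N$ be independent vectors with $\|\xi_i\|\le a$ and $\frac1N\sum\mathbb E\|\xi_i\|^2\le s^2$. With probability at least $1-\delta$,

$$\Big\|\frac1N\sum(\xi_i-\mathbb E\xi_i)\Big\|\lesssim\Big(\frac aN+\frac s{\sqrt N}\Big)\log\frac2\delta.$$

**(F3)** (McCarthy, 1967.) For $q\ge2$, $\ \|\frac{D+E}2\|_q^q+\|\frac{D-E}2\|_q^q\le\frac12(\|D\|_q^q+\|E\|_q^q)$.

**(F4)** (Ball et al., 1994.) For $q\ge2$, $\ \frac12(\|E+D\|_q^2+\|E-D\|_q^2)\le\|E\|_q^2+(q-1)\|D\|_q^2$.

The inequality $\mathcal R_\mu(Y)\le t$ means $\pm(Y-C_{\mathcal D})\preceq t(C_{\mathcal D}+\mu I)$. Hence $\mathcal R_\mu$ is nonincreasing in $\mu$, and $\mathcal R_{\mu/\theta}\le\theta\,\mathcal R_\mu$.

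*Proof of Proposition 1.* Write $\bar H=C+\lambda I$, $H_j=C_j+\lambda I$ and $P=\sum p_jH_j^{-1}$. Operator convexity of the inverse gives $P\succeq\bar H^{-1}$. Suppose $\chi<\infty$. For $z=\bar Hw$,

$$z^\top H_j^{-1}z=\max_v\Big\{\int(2f_wf_v-u_jf_v^2)\,d\rho_X+\lambda(2w^\top v-\|v\|^2)\Big\}\le\int\frac{f_w^2}{u_j}\,d\rho_X+\lambda\|w\|^2 .$$

Since $\chi\ge0$, averaging gives $P\preceq(1+\chi)\bar H^{-1}$. So the spectral radius is at most $\chi$.

Conversely, let $t<1+\chi$. There are rationals $c_j>0$ with $\sum p_j/c_j>t$ such that $S=\{u_j\le c_j\text{ for all }j\}$ has positive measure. For the scalar feature $\phi=\mathbf 1_S$,

$$P\bar H\ge\sum_jp_j\frac{\rho_X(S)}{c_j\rho_X(S)+\lambda},$$

which exceeds $t$ for small $\lambda$. ∎

*Proof of Proposition 2.* For the first two claims take $u=1$ and $u=d\rho_X/d\rho_{1,X}$. For the third, truncate this ratio at $B=(vn)^{1/(a+1)}$. The discarded part of $C$ has norm at most $\rho_X(d\rho_X/d\rho_{1,X}>B)\le vB^{-a}=B/n$. ∎

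### A.2 Estimating the Federated Error

Put $\iota=\beta/(2600\theta^4)$, $\psi_i=G^{-1/2}\phi(x_i)$, $\nu=\|E\|_q$ and $W=E^{q-1}$. Call a block $Z$ *good* if $\|Z\|_F^2\le2M$ and, in exact arithmetic, for all $i\le n$,

$$\big|\|V\|_F^2-\nu^q\big|\le\frac{\nu^q}8,\qquad|\psi_i^\top(UV^\top-W)\psi_i|\le\iota\,\|E^{q/2-1}\psi_i\|\,\|E^{q/2}\psi_i\|.\tag{5}$$

For fixed $a,a',F$, the quantities $a^\top ZZ^\top a'$ and $\|FZ\|_F^2$ are averages of $k$ independent sub-exponential variables. Their means are $a^\top a'$ and $\|F\|_F^2$, and their scales are $O(\|a\|\|a'\|)$ and $O(\|F\|_F^2)$. By the scalar Bernstein inequality, a fresh block is bad with conditional probability at most $2(n+2)e^{-\Omega(k\iota^2)}$. There are $O(q^2)$ blocks, so all are good with probability at least $1-\delta$. We work on this event.

Consider a level that starts with the invariant

$$\mathcal R_\mu(\hat C)\le\tfrac12,\qquad\text{that is,}\qquad\tfrac12(C_{\mathcal D}+\mu I)\preceq G\preceq\tfrac32(C_{\mathcal D}+\mu I).\tag{6}$$

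Then $X^\star=G^{-1/2}C_{\mathcal D}G^{-1/2}$ satisfies $0\preceq X^\star\preceq2I$. All iterates lie in the compact convex set $\mathcal K_G$, so $E=X^\star-X$ has $\|E\|\le3$.

**Lemma 1.** *Under (6), a passed test implies $\nu\le\tau$. A failed test implies $\nu>\tau/2$ and*

$$|\operatorname{tr}(U^\top YV)-\langle W,Y\rangle|\le\beta\nu^q/4\qquad\text{for all }Y\in\mathcal K_G.\tag{7}$$

*This holds when transmitted numbers have $O(\ell)$ bits.*

*Proof.* Round transmitted entries to multiples of $\varsigma$. Since $\|G^{-1/2}\|\le\sqrt N$ and $\|C_{\mathcal D_j}\|\le1$, each multiplication by $E$ incurs Frobenius error at most $2\sqrt{NMk}\,\varsigma$. These errors accumulate by a factor at most $3^q$, and the exact blocks have norm at most $3^q\sqrt{2M}$.

The numbers $3^q$, $\tau^{-q}$ and $1/\beta$ are $N^{O(1)}$. Thus some $\varsigma=(Nk)^{-O(1)}$ changes $\|V\|_F^2$ and every $\operatorname{tr}(U^\top YV)$ with $\|Y\|\le3$ by at most $\beta\tau^q/24$. This takes $O(\ell)$ bits per entry.

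The computed $\|V\|_F^2$ is therefore within $(\nu^q+\tau^q)/8$ of $\nu^q$. A pass gives $\nu\le\tau$. A failure gives $\nu^q>\tau^q/3$, and hence $\nu>\tau/2=1/(6\theta)$.

Suppose the test fails, and write $Y=\sum\omega_i\psi_i\psi_i^\top$ with $\omega_i\ge0$. We use (5), $\|E\|\le3$, $Y\preceq3I$, Hölder's inequality and $M^{1/q}\le\theta$. In exact arithmetic,

$$|\langle UV^\top-W,Y\rangle|\le3\iota\operatorname{tr}(E^{q-2}Y)\le9\iota M^{2/q}\nu^{q-2}\le324\,\iota\,\theta^4\nu^q\le\beta\nu^q/8 .$$

Rounding adds at most $\beta\tau^q/24\le\beta\nu^q/8$. ∎

**Lemma 2.** *Assume (6), and let $C^\circ\in\mathcal K$ satisfy $\mathcal R_\mu(C^\circ)\le\zeta$. After a failed test, the new error $\nu_+$ satisfies $\nu_+^q\le\nu^q/\theta$ for full steps, and $\nu_+^2\le(1-\frac1{16q})\nu^2$ for damped steps.*

*Proof.* Let $X^\circ=G^{-1/2}C^\circ G^{-1/2}$. By (6), $\|X^\circ-X^\star\|\le2\zeta$. Hence $X^\circ\in\mathcal K_G$, and

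$$\xi:=\|X^\circ-X^\star\|_q\le2\theta\zeta\le\beta\nu/8\le\nu/q .$$

The gradient of $\frac1q\|\cdot\|_q^q$ at $E$ is $W$. Define the Bregman divergence

$$\mathcal B(D)=\tfrac1q\|D\|_q^q-\tfrac1q\nu^q-\langle W,D-E\rangle .$$

The triangle and Hölder inequalities give

$$\mathcal B(X^\circ-X)\le\xi(\nu+\xi)^{q-1}+\xi\nu^{q-1}\le4\xi\nu^{q-1}\le\beta\nu^q/2 .$$

Put $D=X'-X$. Compare $X'$ with $X^\circ$ in (1), and apply (7) to both. This gives

$$\mathcal B(D)\le\mathcal B(X^\circ-X)+\beta\nu^q/2\le\beta\nu^q.\tag{8}$$

The new error matrix is $E-\eta D$.

*Full steps.* By convexity, $\|\frac{D+E}2\|_q^q\ge\nu^q+\frac q2\langle W,D-E\rangle$. Substituting this into (F3) yields $2^{-q}\|E-D\|_q^q\le\frac q2\mathcal B(D)$. By (8), $\nu_+^q\le q2^{q-1}\beta\nu^q\le\nu^q/\theta$.

*Damped steps.* Since $\langle W,E\rangle=\nu^q$ and $\beta=1/q\le1/4$, inequality (8) gives

$$\nu^{q-1}\|D\|_q\ge\langle W,D\rangle\ge\tfrac1q\|D\|_q^q+\tfrac12\nu^q .$$

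In particular, $\|D\|_q\le q^{1/(q-1)}\nu\le2\nu$. By (F4), the function $t\mapsto\|E-tD\|_q^2-(q-1)t^2\|D\|_q^2$ is concave. Its derivative at zero is $-2\nu^{2-q}\langle W,D\rangle\le-\nu^2$. Hence $\nu_+^2\le(1-\eta+4q\eta^2)\nu^2=(1-\frac1{16q})\nu^2$. ∎

*Proof of Theorem 1.* Invariant (6) holds initially because $C_{\mathcal D}\preceq I$. At an accepted level, Lemma 1 gives $\|E\|\le\tau$, so the new $\hat C$ has $\mathcal R_\mu(\hat C)\le\frac32\tau=\frac1{2\theta}$. This proves part 1 and restores (6) at the next level.

Each level starts with $\nu\le2M^{1/q}\le2\theta$. Under the hypothesis of part 2, Lemma 2 shrinks $\nu$ by a factor $\theta^4$ within $4q$ full steps or $282q$ damped steps, unless a test passes earlier. At that point $\nu\le2\theta^{-3}\le\tau/2$, so the next test passes. This proves part 2.

For part 3, note that $\|H^{1/2}w_{\mathcal D,\lambda}\|^2\le\frac1N\sum y_i^2\le1$. If level $\lambda$ was accepted, each Newton step contracts the error in the $H$-norm by at least $\theta$. After $2q$ steps, the Euclidean error is at most $\lambda^{-1/2}N^{-2}\le N^{-3/2}$.

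Otherwise, (6) places the spectrum of $G^{-1}H$ in $[2/\kappa,2]$. In a $G$-orthonormal eigenbasis, the heavy-ball recursion splits into $2\times2$ blocks of norm at most 3, whose eigenvalues have modulus $\varrho$. By Schur triangularization, their $t$-th powers have norm at most $4t\varrho^{t-1}$. The prescribed number of steps again gives error at most $N^{-3/2}$.

In both cases these bounds show that rounding errors are amplified by at most $N^{O(1)}$. So $O(\ell)$ bits per entry keep the final error below $1/N$. ∎

### A.3 Excess Risk Bounds

**Lemma 3.** *With probability at least $1-\delta$, some $C^\circ\in\mathcal K$ satisfies $\mathcal R_\mu(C^\circ)\le\zeta$ for all $\mu\ge k\Delta^\star$.*

*Proof.* By monotonicity, it suffices to take $\mu=k\Delta^\star$. Choose $(B,u)$ with value at most $2\Delta^\star$ in Definition 1, and let

$$C^\circ=\frac1n\sum_{i\le n}u(x_i)\phi(x_i)\phi(x_i)^\top .$$

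Conjugate all matrices by $(C+\mu I)^{-1/2}$. The summands of $C^\circ$ and of $C_{\mathcal D}$ then have norm at most $B/(n\mu)\le2/k$. The means of the two sums differ by at most $2/k$, and both have norm at most 2. Two applications of (F1) give

$$C+\mu I\preceq2(C_{\mathcal D}+\mu I),\qquad\mathcal R_\mu(C^\circ)\lesssim\sqrt{\ell/k}.$$

The last bound is at most $\zeta$ when $c_0$ is large. ∎

The next lemma is the standard KRR bound. We prove it because the pooled sample is not identically distributed.

**Lemma 4.** *Under the hypotheses of Theorem 2, with probability at least $1-2\delta$,*

$$\|f_{w_{\mathcal D,\lambda}}-f^*\|_2\lesssim(1+Q+R)\lambda^r\log(2/\delta).$$

*Proof.* Let $w_\lambda=(C+\lambda I)^{-1}\mathbb E_\rho[y\phi]$ and $f_\lambda=f_{w_\lambda}$. Spectral calculus and Assumption 2 give

$$\|f_\lambda-f^*\|_2\le R\lambda^r,\qquad\|w_\lambda\|\le R\max\{1,\lambda^{r-1/2}\}.$$

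Put $\xi_i=(y_i-f_\lambda(x_i))(C+\lambda I)^{-1/2}\phi(x_i)$. Since $\mathbb E_\rho[(y-f_\lambda)\phi]=\lambda w_\lambda$,

$$w_{\mathcal D,\lambda}-w_\lambda=H^{-1}(C+\lambda I)^{1/2}\,\frac1N\sum_i(\xi_i-\mathbb E\xi_i).$$

By (F1) and $N\lambda\ge c_0\ell$, we have $C+\lambda I\preceq2H$ with probability at least $1-\delta$. On this event, $\|f_{w_{\mathcal D,\lambda}}-f_\lambda\|_2\le2\|\frac1N\sum(\xi_i-\mathbb E\xi_i)\|$. Moreover,

$$\|\xi_i\|\le(1+R)\max\{\lambda^{-1/2},\lambda^{r-1}\},\qquad\frac1N\sum_i\mathbb E\|\xi_i\|^2\le8\mathcal N(\lambda)+2R^2\lambda^{2r-1}.$$

Since $1/N=\lambda^{2r+\gamma}$ and $2r+\gamma\ge1$, both terms in (F2) are $O((1+Q+R)\lambda^r)$. ∎

*Proof of Theorem 2.* Bound (3) follows from (2), Theorem 1 and Lemma 4, because $1/N\le\lambda^r$. By Lemma 3 and Theorem 1, a level can be rejected only if $\mu<k\Delta^\star$. If $k\Delta^\star\le\lambda$, no level is rejected and step 5 takes $O(q)$ rounds. Otherwise, step 5 takes $O(q+\sqrt{k\Delta^\star/\lambda}\log N)$ rounds. ∎

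*Proof of Theorem 3.* Use full steps with the least even $q\ge11/\varepsilon$. Then $k\le N^\varepsilon$ for large $N$. Apply Theorem 2 and Proposition 2. ∎

### A.4 The Lower Bound

Auxiliary notation in this section is local. Let $\sigma$ be the uniform law on $S^{D-1}$. Let $P_v$ be the law of a $K\times D$ matrix with independent $N(0,I-vv^\top)$ rows.

**Lemma 5.** *Let $s\ge2$ be an integer with $p=(D-s)/K>1$. For a measurable set $\mathcal A$ of matrices, put $a(v)=P_v(\mathcal A)$ and $\bar a=\int a\,d\sigma$. Then $\|a\|_{L^p(\sigma)}\le D^s\,\bar a^{\,1-1/s}$.*

*Proof.* Draw $v\sim\sigma$ and $X\sim P_v$. By rotational symmetry, $F=\ker X$ is a uniform subspace of dimension $D-K$. Given $X$, the vector $v$ is uniform on the unit sphere of $F$.

Take $g\ge0$ with $\|g\|_{L^{p'}(\sigma)}=1$, where $1/p+1/p'=1$. Let $\bar g(F)$ be its mean over the unit sphere of $F$. Hölder's inequality gives

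$$\int ag\,d\sigma=\mathbb E[\mathbf 1_{\mathcal A}(X)\bar g(F)]\le\bar a^{\,1-1/s}\Big(\mathbb E\prod_{i=1}^sg(v_i)\Big)^{1/s},\tag{9}$$

where, given $F$, the $v_i$ are independent and uniform on its unit sphere.

Condition on $v_1,\dots,v_i$, where $1\le i<s$, and let $t(v)$ be the distance from $v$ to their span. The law of $v_{i+1}$ is invariant under orthogonal maps of the span and of its complement. Under this law, $t^2$ is $\mathrm{Beta}(\frac{D-K-i}2,\frac i2)$. Under $\sigma$, it is $\mathrm{Beta}(\frac{D-i}2,\frac i2)$. So the conditional density of $v_{i+1}$ is $t^{-K}/\int t^{-K}d\sigma\le t^{-K}$. Furthermore,

$$\int t^{-Kp}\,d\sigma=\frac{\Gamma(\frac{s-i}2)\,\Gamma(\frac D2)}{\Gamma(\frac s2)\,\Gamma(\frac{D-i}2)}\le\Big(\frac{\pi D}2\Big)^{i/2}\le D^s,$$

because $\pi^{-1/2}\le\Gamma(x+\frac12)/\Gamma(x)\le\sqrt x$ for $x\ge\frac12$.

Hölder's inequality now gives $\mathbb E[g(v_{i+1})\mid v_1,\dots,v_i]\le D^s$. Also $\mathbb Eg(v_1)\le1$. Insert these bounds into (9) and take the supremum over $g$. ∎

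When $K$ is close to $D/2$, the exponent $p$ is close to 2. This makes information about $v$ grow only linearly with the number of rounds.

**Lemma 6.** *Let $D=2h$ and $K=(1+\alpha)h$, where $16\alpha T\le1$. Let $s$ be an integer with $1/\alpha\le s\le\alpha h$. Draw $v$ from a prior $\nu$ with $\mathrm{KL}(\nu\|\sigma)=J_0<\infty$, and give Alice and Bob conditionally independent samples of $P_v$. Suppose they deterministically exchange $2T$ alternating messages with at most $b$ bits in total. Then the posterior $\nu_\Pi$ given the transcript satisfies*

$$\mathbb E\,\mathrm{KL}(\nu_\Pi\|\sigma)\le37\,T\,\Xi,\qquad\Xi:=J_0+s\log D+b/s .$$

*Proof.* Each transcript $\pi$ of the first $t$ messages corresponds to a rectangle of inputs. Its likelihood is $a_\pi(v)b_\pi(v)$, where the factors are the $P_v$-measures of the two sides. Let $\bar a_\pi,\bar b_\pi$ be their $\sigma$-means. The rectangles partition the input space, so $\sum_\pi\bar a_\pi\bar b_\pi=1$. Define

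$$I^A_t=\mathbb E\log\frac{a_\Pi(v)}{\bar a_\Pi},\qquad I^B_t=\mathbb E\log\frac{b_\Pi(v)}{\bar b_\Pi},\qquad J_t=\mathbb E\,\mathrm{KL}(\nu_\Pi\|\sigma).$$

Bayes' rule and nonnegativity of relative entropy give

$$J_t=J_0+I_t^A+I_t^B-\sum_\pi\mathbb P(\pi)\log\frac{\mathbb P(\pi)}{\bar a_\pi\bar b_\pi}\le J_0+I^A_t+I^B_t.\tag{10}$$

The Donsker–Varadhan inequality gives

$$\mathbb E[\log a_\pi(v)\mid\pi]\le\tfrac1p\mathrm{KL}(\nu_\pi\|\sigma)+\log\|a_\pi\|_{L^p(\sigma)}.$$

Since $b_\Pi\le1$, the quantity $\mathbb E\log(1/a_\Pi(v))$ is at most the entropy of $\Pi$ given $v$, which is at most $b$. Hence $\mathbb E\log(1/\bar a_\Pi)\le I_t^A+b$. Lemma 5 therefore yields

$$I_t^A\le\frac{J_t}p+s\log D+\frac{I^A_t+b}s .$$

Here $1/p\le\frac{1+\alpha}{2-\alpha}\le\frac12+\alpha$ and $1/s\le\alpha$. If $I_t^A>0$, then (10) gives

$$(\tfrac12-2\alpha)I_t^A\le(\tfrac12+\alpha)(I_t^B)_++\Xi.$$

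As $\alpha\le1/16$, in all cases

$$I_t^A\le(1+8\alpha)(I_t^B)_++3\Xi .$$

The same holds with the players exchanged. A message from Alice leaves $I^B$ unchanged, and conversely. Thus $m_t=\max\{I_t^A,I_t^B,0\}$ satisfies $m_0=0$ and $m_t\le(1+8\alpha)m_{t-1}+3\Xi$. It follows that $m_{2T}\le6Te^{16\alpha T}\Xi\le18T\Xi$. Now apply (10). ∎

*Proof of Theorem 4.*

**Parameters.** Put $C_1=10^{13}C_0^2$ and

$$h=\Big\lfloor\frac{d_T}{10C_1}\Big\rfloor,\quad\alpha=\frac1h\Big\lfloor\frac{h}{10^4T}\Big\rfloor,\quad s=\Big\lfloor\frac{\alpha h}{\log2h}\Big\rfloor,\quad\lambda_0=16C_0^2\lambda,\quad\omega=\frac{1350\lambda_0}{\alpha^2}.$$

By (4), $d_T\ge T^2\log N/c$. For small $c$, it follows that $\lambda T^2<1$ and that each floor loses at most a factor 2. Consequently,

$$\omega\le C_1\lambda T^2,\qquad\alpha hs\ge c'\frac{d_T^2}{T^2\log N}\ge\frac{c'}c\,b,$$

where $c'>0$ depends only on $C_0$. Since $b\ge M\ge h$, taking $c$ small ensures that $b/s\le\alpha h$, that $1/\alpha\le s\le\alpha h$, and that $\alpha^2h$ exceeds any prescribed constant.

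**The random instance.** Let $\phi$ be the identity on the unit ball, and use only the first $d=3h$ coordinates. Draw $v$ uniformly from the band

$$\{v\in S^{d-1}:\sqrt\alpha\le v_1\le2\sqrt\alpha\}.$$

Draw $d+2\alpha h$ independent vectors $z_i\sim N(0,(I-vv^\top)/(25h))$, which we call rows. Assign $(1+\alpha)h$ rows to the first $\lceil m/2\rceil$ clients, group A. Assign the other $(2+\alpha)h$ rows to the remaining clients, group B.

Each client's input distribution puts mass $\omega$ on $e_1$ and on every row of its group. The anchor also puts mass $\omega/B$ on every row of group B. All remaining mass is at the origin. That mass is at least $1-4h\omega\ge1/2$, so $\rho_X\le B\rho_{1,X}$.

The label at $e_1$ is the constant $y_0=\sqrt\alpha\,\lambda_0^{r-1/2}\le1$, and all other labels are zero. Thus $f^*=f_{w^*}$, where

$$w^*=y_0v/v_1,\qquad\tfrac12\lambda_0^{r-1/2}\le\|w^*\|\le\lambda_0^{r-1/2}.$$

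**The assumptions hold.** Let $\Sigma=\sum z_iz_i^\top$, and let $u$ be the projection of $e_1$ onto $v^\perp$. The singular values of a standard Gaussian $K'\times d'$ matrix, $K'\ge d'$, lie within $\sqrt{d'}+t$ of $\sqrt{K'}$ with probability at least $1-2e^{-t^2/2}$ (Davidson & Szarek, 2001). Also, $25h\|u\|^2/(u^\top\Sigma^+u)$ is chi-squared with $2\alpha h+2$ degrees of freedom. Since $\alpha^2h$ is large, with probability at least $0.9$,

$$\Sigma\preceq I,\qquad\Sigma\succeq\frac{\alpha^2}{400}I\ \text{ on }v^\perp,\qquad u^\top\Sigma^+u\le\frac{25}\alpha.\tag{11}$$

On this event all inputs lie in the unit ball. We extend the protocol arbitrarily to other local inputs, keeping the same message lengths.

Assume (11). For $x=tv+x'$ with $x'\perp v$, put $S=x^\top\Sigma x+x_1^2$. Then

$$\|x'\|^2\le\frac{400S}{\alpha^2},\qquad\alpha t^2\le(tv_1)^2\le2x_1^2+2\langle u,x'\rangle^2\le\frac{50S}\alpha .$$

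So $\|x\|^2\le450S/\alpha^2$. Every nonzero atom has global mass between $\omega/3$ and $\omega$. Hence $\lambda_0I\preceq C\preceq2\omega I$ on $\mathbb R^d$, and

$$\mathcal N(t)\le3h(2\omega/t)^\gamma\le t^{-\gamma},\qquad\|L^{-r}f^*\|_2=\|C^{1/2-r}w^*\|\le1 .$$

These are Assumptions 1 and 2. Discard the unused coordinates of $\hat w$. Under (11),

$$\|\hat w-w^*\|>\tfrac12\|w^*\|\quad\Longrightarrow\quad\|f_{\hat w}-f^*\|_2>\tfrac14\lambda_0^r\ge C_0\lambda^r.\tag{12}$$

**Reduction to two players.** The indices of the sampled atoms are independent of $v$ and of the rows. The anchor draws at most $3hn\omega/B\le3C_1c^2h$ rows of group B in expectation. With probability at least $0.9$, it draws at most $h$ of them. Fix such a choice of all indices, and fix all coins.

Reveal $h$ rows of group B, chosen by index and including every one the anchor drew. Their orthogonal complement $F$ contains $v$ and has dimension $D=2h$. Also reveal the components in $F^\perp$ of all other rows. Given the revealed rows, these components are independent of $v$.

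Each group now privately holds $(1+\alpha)h$ rows in $F$. After scaling, they have law $P_v$, and the two groups are independent given $v$. Alice can simulate group A and Bob can simulate group B, using $2T$ alternating messages.

If $v$ were uniform on $S^{d-1}$, its law given the revealed rows would be uniform on the sphere of $F$. By the chain rule, $\mathbb EJ_0$ is therefore at most the negative logarithm of the measure of the band. That measure is at least $\frac12\sqrt\alpha(1-4\alpha)^{d/2}$, so $\mathbb EJ_0\le9\alpha h$. Applying Lemma 6 conditionally and averaging gives

$$\mathbb E\,\mathrm{KL}(\nu_\Pi\|\sigma)\le37T\cdot11\alpha h\le0.05h .$$

**Conclusion.** If $\|\hat w-w^*\|\le\frac12\|w^*\|$, then $\langle\hat w/\|\hat w\|,v\rangle\ge\sqrt3/2$. For fixed $\hat w$, this spherical cap has $\sigma$-measure at most $e^{-3D/8}=e^{-3h/4}$. By Fano's inequality, the event has probability at most

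$$\frac{0.05h+\log2}{3h/4}\le0.1 .$$

Thus, with probability at least $0.7$, both (11) and the premise of (12) hold. Averaging over $v$ and the rows yields a fixed instance satisfying (11) on which the protocol fails with probability at least $1/2$. ∎

*Proof of Corollary 1.* The upper bound is Theorem 2 with damped steps and $\delta=1/16$, stopped at the stated number of rounds. The constant-round claim is Theorem 3, with $\varepsilon$ decreased if necessary so that the messages fit the budget.

For the lower bound, take $b=TM^{7/4}$ and note that $d_T\ge M/(2T^2)$. If $T\le M^{1/30}$, then $4T^7\log N\le cM^{1/4}$ for large $N$, so the condition on $b$ in (4) holds. Theorem 4 then forces $T>c\sqrt{B/(n\lambda)}$. ∎
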